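# Spherical Shells Minimize the Total Variation of the Normal at Prescribed Area and Small Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total variation $T$ of the normal vector field is minimized among smooth shapes in 3D with prescribed surface area $A$ and volume $V$. It is shown that the minimizers are exactly the spherical shells, provided that $V/A^{3/2}$ lies below a universal threshold. The threshold is obtained by compactness and is not explicit. No assumption on symmetry, connectedness or genus is made. As a consequence, the bound $T^2\ge 8\pi A$, which is sharp for balls, improves to $T^2\ge(16\pi-o(1))A$ as $V/A^{3/2}\to0$, and $16\pi$ is optimal. The proof rests on a sharp estimate for the curvature that concentrates along the folds of a collapsing shape.

## 1. Introduction

Total variation is a standard regularizer for images, and Bergmann, Herrmann, Herzog, Schmidt and Vidal-Núñez [3] carried it over to shapes. By a *shape* we mean a nonempty bounded open set $\Omega\subset\mathbb R^3$ with smooth boundary $\Gamma$. Neither $\Omega$ nor $\Gamma$ needs to be connected. With outer unit normal $n$ and principal curvatures $k_1,k_2$, the *total variation of the normal* is
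$$T:=|n|_{TV(\Gamma)}=\int_\Gamma|D_\Gamma n|=\int_\Gamma (k_1^2+k_2^2)^{1/2}. \tag{1.1}$$
We write $A$ for the area of $\Gamma$, $V$ for the volume of $\Omega$, and $v:=6\sqrt\pi\,V/A^{3/2}\in(0,1]$ for the reduced volume.

In [3], spheres were shown to be stationary for (1.1) when either $A$ or $V$ is fixed. They were conjectured to be global minimizers at fixed area, that is,
$$T^2\ge 8\pi A. \tag{1.2}$$
This conjecture follows from recent work; see Section 2.3.

In this paper we determine how far (1.2) can be improved for shapes of small volume. A *spherical shell* is an open ball from which a closed ball contained in it has been removed. The two balls need not be concentric. We prove in Theorem 4.2 that there is a universal $v_0>0$ such that every shape with $v\le v_0$ satisfies
$$T\ \ge\ T_{\rm sh}(A,V):=4\sqrt2\,\pi\,(R_++R_-), \tag{1.3}$$
where $R_+>R_->0$ are determined by
$$A=4\pi(R_+^2+R_-^2),\qquad V=\tfrac{4\pi}3(R_+^3-R_-^3). \tag{1.4}$$
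Equality holds exactly for spherical shells. We point out three features of this result.

1. The constant in (1.2) doubles as $v\to0$, and it can be improved no further.
2. For $v\le v_0$ the preferred shapes are not convex and have disconnected boundary. Among connected boundaries of any fixed genus, the infimum is still $T_{\rm sh}$, but it is not attained.
3. The Euclidean norm of $(k_1,k_2)$ in (1.1) matters. If it is replaced by $|k_1+k_2|$ or $|k_1|+|k_2|$, thin shells are no longer minimizers.

Section 2 fixes notation and discusses related work. In Section 3 we identify the optimal limit as $v\to0$, which is a doubly covered sphere. Section 4 turns this asymptotic statement into the exact bound (1.3). A planar inequality is proved in Appendix A.

## 2. Total Variation of the Normal under Two Constraints

### 2.1. Preliminaries

We denote the shape operator by $S=D_\Gamma n$, its Frobenius norm by $|S|$, and its trace by $H$. Thus $|H|\le\sqrt2|S|$. Integrals over surfaces are taken with respect to area. The symbol $\mathbb E$ denotes the mean over directions $u\in\mathbb S^2$, and $P_u$ is the orthogonal projection onto $u^\perp$. The total variation of a function $f$ on a plane is written $\|Df\|$.

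The following observation confines our shapes to a bounded region.

**Lemma 2.1.** *The components of a shape can be translated so that their closures remain disjoint and lie in a cube of side $1+T/(2\pi)$.*

*Proof.* Fix a coordinate direction $e$. For almost every $z$, a nonempty section $\Gamma\cap\{x\cdot e=z\}$ consists of smooth closed curves, so its total curvature is at least $2\pi$. By Meusnier's theorem, its curvature is at most $|S|/|e\times n|$. The coarea formula now shows that the projection of $\overline\Omega$ onto $\mathbb Re$ has length at most $T/(2\pi)$.

This projection is a finite union of intervals. Translate the corresponding parts of $\Omega$ along $e$ until the gaps have total length below $1$. The other two coordinate projections are unaffected, so the three directions can be treated in turn. ∎

### 2.2. Spherical Shells

A shell with ratio $\lambda=R_-/R_+$ satisfies
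$$v=\frac{1-\lambda^3}{(1+\lambda^2)^{3/2}},\qquad \frac{T^2}{8\pi A}=\frac{(1+\lambda)^2}{1+\lambda^2}. \tag{2.1}$$
The first expression decreases strictly from $1$ to $0$, so (1.4) has a unique solution whenever $v<1$. Moreover, $T_{\rm sh}^2=16\pi A-32\pi^2(R_+-R_-)^2$ and $2V/A\le R_+-R_-\le 3V/A$. Hence
$$1-\tfrac12v^2\ \le\ \frac{T_{\rm sh}^2}{16\pi A}\ \le\ 1-\tfrac29v^2. \tag{2.2}$$

### 2.3. Comparison with Prior Work

Minkowski's inequality for convex bodies was recently extended to arbitrary shapes, in the form
$$\Big(\int_\Gamma|H|\Big)^2\ge16\pi A,$$
independently by Li and Li [13], Fogagnolo and Mazzieri [9], and Luo and Wei [14]. This implies (1.2), which is the best lower bound for $T^2/A$ that we are aware of, also for small $v$. Glaudo [11] had earlier obtained the sharp bound for $\int_\Gamma(|k_1|+|k_2|)$ on $C^1$-perturbations of a ball.

We do not use these results, and (1.3) cannot be deduced from a lower bound for these integrals in terms of $A$ and $V$. Indeed, for thin neighborhoods of a flat disc, both $(\int_\Gamma|H|)^2/A$ and $T^2/A$ tend to $2\pi^3$. For thin shells the limits are $32\pi$ and $16\pi$, respectively, and
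$$16\pi<2\pi^3<32\pi.$$
The disc is therefore better than the shell for $\int_\Gamma|H|$. For $T$ it is worse by about 11%, because its curvature has rank one along the rim. Our proof has to detect this effect on an arbitrary collapsing sequence.

The closest analogue of our result concerns the Willmore energy. Schygulla [16] showed that minimizers of spherical topology converge to a double sphere as $v\to0$, and Kuwert and Li [12] refined this description. Bounded Willmore energy excludes curvature concentration along curves, whereas bounded $T$ does not.

Several classical ideas enter our proof. Appendix A adapts E. Schmidt's proof of the isoperimetric inequality; see [6, §1-7]. The use of one common radius for all projections follows Bonnesen's approach to Minkowski's inequality for convex bodies; see [4]. Section 4 uses the spectral gap of the sphere as in Fuglede [10] and Glaudo [11], although our surfaces need not be graphs.

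## 3. Analysis of Thin Shapes

### 3.1. Elements of Geometric Measure Theory

We use the following standard facts, for objects supported in a fixed ball.

- **(G1)** A limit of integral varifolds with bounded mass and bounded total first variation is integral [1].
- **(G2)** A weak limit of integral currents with bounded mass and bounded boundary mass is integral. An integer rectifiable current whose boundary has finite mass is integral [7, 4.2.16–17].
- **(G3)** For every $\varepsilon>0$, a mod 2 one-cycle of mass $L$ bounds a rectifiable mod 2 chain of mass at most $L^2/(4\pi)+\varepsilon$.

Statement (G3) is the optimal isoperimetric inequality; compare [2]. It follows by approximating the cycle in flat norm and in mass by polygonal cycles [8], splitting these into simple closed polygons, and applying Carleman's inequality [5] to least-area discs.

We call a sequence of shapes $\Omega_k$ *thin* if the shapes lie in a fixed ball, $A_k=8\pi$, $V_k\to0$, and
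$$|S_k|\,\mathcal H^2\llcorner\Gamma_k\rightharpoonup\mu,\qquad (x,n_k)_\#(\mathcal H^2\llcorner\Gamma_k)\rightharpoonup W$$
for finite measures $\mu$ on $\mathbb R^3$ and $W$ on $\mathbb R^3\times\mathbb S^2$. Throughout this section we fix a thin sequence. Then $T_k\to\mu(\mathbb R^3)$, the mass of $W$ is $8\pi$, and
$$\Big|\int(\operatorname{div}X-n\cdot DX\,n)\,dW\Big|\le\sqrt2\int|X|\,d\mu \tag{3.1}$$
holds for all smooth vector fields $X$.

Since $V_k\to0$, the divergence theorem gives $\int X\cdot n\,dW=0$. Together with (G1), this shows that
$$W=\theta\,\mathcal H^2\llcorner\Sigma\otimes(\delta_\nu+\delta_{-\nu})$$
for a rectifiable set $\Sigma$ with unit normal $\nu$ and a density $\theta>0$.

By Fubini's theorem, $W(\{u\cdot n=0\})=0$ for almost every $u$. For such $u$, let $\Sigma_u$ be the current carried by $\Sigma$ with multiplicity $\theta$, oriented by the normal with $u\cdot n>0$. We identify its boundary $C_u$ with the vector distribution
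$$\langle C_u,X\rangle=\int_{\{u\cdot n>0\}}n\cdot\operatorname{curl}X\,dW.$$
It is the limit of the contour curves $\{u\cdot n_k=0\}$.

**Lemma 3.1.** *We have $\mathbb E|C_u|\le\frac{\sqrt2}4\mu$ as measures. For almost every $u$, the current $\Sigma_u$ is integral. In particular, $\theta$ is integer valued.*

*Proof.* The set $\{(x,u):u\cdot n_k(x)=0\}$ is a hypersurface in $\Gamma_k\times\mathbb S^2$ with normal $(S_ku,n_k)$. By Sard's theorem, the contour curves are regular for almost every $u$. For continuous $\phi\ge0$, the coarea formula for the two projections and the Cauchy–Schwarz inequality give
$$\mathbb E\int_{\{u\cdot n_k=0\}}\phi\,d\mathcal H^1=\frac1{4\pi}\int_{\Gamma_k}\phi\int_{\mathbb S^2\cap n_k^\perp}|S_ku|\,d\mathcal H^1(u)\le\frac{\sqrt2}4\int_{\Gamma_k}\phi\,|S_k|.$$
The oriented surfaces $\Gamma_k\cap\{u\cdot n_k>0\}$ converge to $\Sigma_u$. Lower semicontinuity and Fatou's lemma prove the first claim. Fatou's lemma also shows that, for almost every $u$, the contour lengths stay bounded along a subsequence. Hence (G2) applies. ∎

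From now on, $u$ ranges over the set of full measure on which $W(\{u\cdot n=0\})=0$ and $\Sigma_u$ is integral. For two such directions, $\frac12(\Sigma_u-\Sigma_{u'})$ is integral by (G2). Therefore the rectifiable set $\gamma$ on which $C_u$ has odd multiplicity is independent of $u$, up to $\mathcal H^1$-null sets. We call $\gamma$ the *fold* and write $L:=\mathcal H^1(\gamma)<\infty$. For shapes collapsing to a disc, the fold is the rim.

The projected current $(P_u)_\#\Sigma_u$ is given by a function $N_u\in BV(u^\perp;\mathbb N_0)$, and $\|DN_u\|$ is the mass of $(P_u)_\#C_u$. Let $O_u$ be the set on which $N_u$ is odd.

**Lemma 3.2.** *We have $\|D1_{O_u}\|\le L$ and $\mathbb E|O_u|\le L^2/(8\pi)$.*

*Proof.* Modulo 2, $\gamma$ is a cycle of mass $L$, and its projection is the boundary of $O_u$. This gives the first estimate.

Let $F$ be a filling of $\gamma$ as in (G3), with unit normal $\nu_F$. Its projection and $O_u$ are compactly supported mod 2 two-chains in a plane with the same boundary, so they agree. Thus $|O_u|\le\int_F|u\cdot\nu_F|$. Since $\mathbb E|u\cdot\nu_F|=\frac12$, the second estimate follows as $\varepsilon\to0$. ∎

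### 3.2. The Cost of a Fold

On the fold, the estimate for the projected contour length improves by a factor $\sqrt2$. This is the rank-one effect mentioned in Section 2.3.

**Proposition 3.3.** *Every thin sequence satisfies*
$$\sqrt2\,\mu(\mathbb R^3)\ \ge\ 4\,\mathbb E\|DN_u\|+(\sqrt2-1)\,\pi L. \tag{3.2}$$

*Proof.* Let $\tau$ be a measurable unit tangent field of $\gamma$. Write $C_u\llcorner\gamma=j(x,u)\,\tau(x)\,\mathcal H^1\llcorner\gamma$, where $j$ is jointly measurable and takes odd integer values. Let $\vartheta$ be the density of the absolutely continuous part of $\mu$ with respect to $\mathcal H^1\llcorner\gamma$. We claim that
$$4\,\mathbb E\big[|j(x,u)|\,|u\times\tau(x)|\big]\le\vartheta(x)\qquad\text{for a.e. }x\in\gamma. \tag{3.3}$$

**Divergence-Free Measures.** For $\psi\in C^1(\mathbb S^2)$ define
$$\langle J^\psi,X\rangle:=\int\psi(n)\,n\cdot\operatorname{curl}X\,dW.$$
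On a closed surface, Stokes' theorem gives
$$\int_\Gamma f\,n\cdot\operatorname{curl}X=\int_\Gamma X\cdot(\nabla_\Gamma f\times n). \tag{3.4}$$
We apply this to $f=\psi(n_k)$, whose gradient is $S_k\nabla\psi(n_k)$. In the limit, $J^\psi$ is a vector measure with
$$|a\cdot J^\psi|\le\max_{n\in\mathbb S^2}\big(|a\times n|\,|\nabla\psi(n)|\big)\,\mu\qquad(a\in\mathbb R^3).$$
The definition also yields $\operatorname{div}J^\psi=0$ and $\sum_{i=1}^3e_i\cdot J^{\psi n_i}=0$. The latter holds because $n\cdot(\nabla\phi\times n)=0$ for every test function $\phi$.

At almost every $x\in\gamma$, the blow-ups of $J^\psi$ converge to a constant vector times length measure on $\mathbb R\tau(x)$. This vector is the density of $J^\psi$ with respect to $\mathcal H^1\llcorner\gamma$. The limit is divergence free, so the density has the form $\ell_x(\psi)\,\tau(x)$.

We use these facts for countable dense families of $\psi$ and $a$, and extend by continuity. For almost every $x$ we obtain a linear functional $\ell_x$ on $C^1(\mathbb S^2)$ such that, with $\tau=\tau(x)$,
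$$|\ell_x(\psi)|\le\vartheta(x)\max_n\big(|\tau\times n|\,|\nabla\psi(n)|\big),\qquad \ell_x\big((\tau\cdot n)\,\psi\big)=0. \tag{3.5}$$

**Reduction to a Circle.** Let $\psi$ be smooth, and let $h(\varphi)$ be its restriction to the equator $\mathbb S^2\cap\tau^\perp$, as a function of longitude. Given $\varepsilon>0$, choose a smooth logarithmic cutoff $\kappa:[0,1]\to[0,1]$ which is $0$ near $0$, is $1$ near $1$, and satisfies $s|\kappa'(s)|\le\varepsilon$. Put $\tilde\psi:=h(\varphi)\,\kappa(|\tau\times n|)$.

The difference $\psi-\tilde\psi$ vanishes on the equator, so it is a smooth multiple of $\tau\cdot n$. Moreover,
$$|\tau\times n|\,|\nabla\tilde\psi|\le\max|h'|+\varepsilon\max|h|.$$
Letting $\varepsilon\to0$ in (3.5) gives
$$|\ell_x(\psi)|\le\vartheta(x)\max|h'|. \tag{3.6}$$

**Averaging over Contours.** For smooth $f$ on $\mathbb S^2$, the function $\psi_f(n):=\mathbb E[f(u)1_{\{u\cdot n>0\}}]$ is smooth, with
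$$\nabla\psi_f(n)=\frac1{4\pi}\int_{\mathbb S^2\cap n^\perp}f(u)\,u\,d\mathcal H^1(u).$$
By Fubini's theorem, $J^{\psi_f}=\mathbb E[f(u)C_u]$. Hence $\ell_x(\psi_f)=\mathbb E[f(u)j(x,u)]$ for almost every $x$. By density, this holds for all $f$ simultaneously.

Fix such an $x$ and suppose that $|f(u)|\le|u\times\tau|$. At a point $n$ of the equator, the unit tangent of the equator is $w=\tau\times n$, and $|u\times\tau|=|u\cdot w|$ for $u\perp n$. Consequently
$$|w\cdot\nabla\psi_f(n)|\le\frac1{4\pi}\int_{\mathbb S^2\cap n^\perp}(u\cdot w)^2\,d\mathcal H^1(u)=\frac14.$$
Inserting this into (3.6) and taking the supremum over $f$ proves (3.3).

**Conclusion.** Since $|j|\ge1$ and $\mathbb E|u\times\tau|=\pi/4$, estimate (3.3) implies $\mu(\gamma)\ge\pi L$. Projection along $u$ multiplies length on $\gamma$ by $|u\times\tau|$. Using (3.3) on $\gamma$ and Lemma 3.1 elsewhere, we find
$$4\,\mathbb E\|DN_u\|\le\mu(\gamma)+\sqrt2\,\mu(\mathbb R^3\setminus\gamma).$$
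These two estimates give (3.2). ∎

### 3.3. The Double Sphere

**Theorem 3.4.** *Every thin sequence satisfies $\mu(\mathbb R^3)\ge8\sqrt2\,\pi$. If equality holds, then, up to a translation,*
$$W=\mathcal H^2\llcorner\mathbb S^2\otimes(\delta_x+\delta_{-x}). \tag{3.7}$$

*Proof.* We introduce
$$\Theta:=\frac{\sqrt2\,\mu(\mathbb R^3)}{4\pi},\qquad\sigma:=\frac L{4\pi},\qquad p(u):=\frac1{2\pi}\int N_u,\qquad w(u):=\frac{|O_u|}{2\pi}.$$
The claim is that $\Theta\ge4$. We have $0\le w\le p$, and $\mathbb Ew\le\sigma^2$ by Lemma 3.2.

Furthermore, $p(u)=\frac1{8\pi}\int2|u\cdot n|\,dW$, and $2|u\cdot n|$ is uniformly distributed on $[0,2]$ for each $n$. Thus $\mathbb Ep=1$, and Jensen's inequality gives
$$\mathbb E\,\phi(p)\le\frac12\int_0^2\phi(t)\,dt\qquad\text{for convex }\phi. \tag{3.8}$$

Split $N_u$ into the integer-valued layers $f_u^\pm:=\frac12(N_u\pm1_{O_u})$, which satisfy $\int f_u^\pm=\pi(p\pm w)$. Their superlevel sets are the sets $\{N_u\ge i\}$ with $i$ odd and $i$ even, respectively. The coarea formula and (3.2) therefore yield
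$$\Theta\ge\frac1\pi\,\mathbb E\big[\|Df_u^+\|+\|Df_u^-\|\big]+(\sqrt2-1)\pi\sigma. \tag{3.9}$$

**A Common Radius.** For a function $f$ on a plane and a unit vector $e$ in that plane, let $Z_e(f)$ be the set of $z$ such that $f$ has positive integral over the line $\{x\cdot e=z\}$. Define
$$\rho_e(f):=\tfrac12|Z_e(f)|,\qquad I(f):=\big[\inf_e\rho_e(f),\ \sup_e\rho_e(f)\big].$$
If $\int f=\pi q>0$, then Lemma A.1 gives $\|Df\|\ge\pi(q/\rho+\rho)$ for every $\rho\in I(f)$.

For $e\perp u$, the line integrals of $N_u$ form the density of the image of $|u\cdot\nu|\,\theta\,\mathcal H^2\llcorner\Sigma$ under $x\mapsto x\cdot e$. Since $u\cdot\nu\ne0$ almost everywhere, the null sets of this image do not depend on $u$. Hence $\rho_e(f_u^+)=\rho_e(f_{u'}^+)$ whenever $e$ is orthogonal to both $u$ and $u'$.

The compact intervals $I(f_u^+)$ thus intersect pairwise, so they have a common point $\rho>0$. We obtain
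$$\tfrac1\pi\|Df_u^+\|\ge\frac{p+w}\rho+\rho. \tag{3.10}$$
For the second layer we have the two bounds
$$\tfrac1\pi\|Df_u^-\|\ge2\sqrt{p-w}, \tag{3.11}$$
$$\tfrac1\pi\|Df_u^-\|\ge\frac{p-w}\rho+\rho-\pi\sigma\Big(1-\frac{p-w}{\rho^2}\Big)_+. \tag{3.12}$$
The first is immediate from Lemma A.1.

For the second, Lemmas 3.2 and A.1 give $\rho_e(1_{O_u})\le L/4=\pi\sigma$. Therefore $\rho_e(f_u^+)-\pi\sigma\le\rho_e(f_u^-)\le\rho_e(f_u^+)$, and $I(f_u^-)$ contains some $\rho'\in[\rho-\pi\sigma,\rho]$. If $f_u^-\neq0$, apply Lemma A.1 at $\rho'$ and bound the convex function $\rho'\mapsto(p-w)/\rho'+\rho'$ from below by its tangent at $\rho$. If $f_u^-=0$, then $\rho\le\pi\sigma$ and (3.12) is trivial.

**Long Folds.** Suppose that $\sigma\ge\frac14$. Write $\mathbb Ew=s^4$ with $s\in[0,1]$, so that $\sigma\ge s^2$. For $0<a\le\sqrt2$, concavity in $w\in[0,p]$ gives $\sqrt{p-w}+w/a\ge\min\{\sqrt p,\,p/a\}$. The right-hand side is concave in $p$, so (3.8) implies
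$$\mathbb E\sqrt{p-w}\ge\frac{2\sqrt2}3-\frac{a^3}{12}-\frac{s^4}a.$$
Taking $a=\sqrt2s$, or $a\to0$ if $s=0$, yields $\mathbb E\sqrt{p-w}\ge\frac{2\sqrt2}3(1-s^3)$.

The mean of the right-hand side of (3.10) is at least $2\sqrt{1+s^4}\ge2+2(\sqrt2-1)s^4$. By (3.9) and (3.11),
$$\Theta\ge F(s):=2+2(\sqrt2-1)s^4+\tfrac{4\sqrt2}3(1-s^3)+(\sqrt2-1)\pi\max\{s^2,\tfrac14\}.$$
The function $F$ decreases on $[0,\frac12]$. On $(\frac12,1]$ we have
$$F'(s)=s\big[8(\sqrt2-1)s^2-4\sqrt2\,s+2(\sqrt2-1)\pi\big]>0,$$
because the discriminant $32-64\pi(\sqrt2-1)^2$ is negative. Therefore
$$\Theta\ge F(\tfrac12)=2+\tfrac{7\sqrt2}6+(\sqrt2-1)\big(\tfrac18+\tfrac\pi4\big)>4.02.$$

**Short Folds.** Suppose that $\sigma\le\frac14$, so that $\pi\sigma<0.8$. By (3.8),
$$\mathbb E\Big(1-\frac{p-w}{\rho^2}\Big)_+\le M:=\min\Big\{1,\ \frac{\rho^2}4+\frac1{16\rho^2}\Big\}.$$
Combining (3.9), (3.10) and (3.12), we get
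$$\Theta-4\ge\frac{2(\rho-1)^2}\rho+\pi\sigma\,(\sqrt2-1-M).$$
We distinguish three ranges of $\rho$.

- If $\rho\notin[\frac12,2]$, the first term is at least $1$ and the second exceeds $-1$.
- If $\rho\in[\frac12,1]$, then $M\le\frac5{16}<\sqrt2-1$.
- If $\rho=1+y$ with $y\in[0,1]$, the right-hand side is at least $y^2+\pi\sigma(0.1-\frac y2-\frac{y^2}4)$. This is affine in $\pi\sigma$ and nonnegative at $\pi\sigma=0$. At $\pi\sigma=0.8$ it equals $0.8(y-\frac14)^2+0.03>0$.

We have shown that $\Theta\ge4$ in all cases, and that equality forces $\sigma=0$ and $\rho=1$.

**The Case of Equality.** Now $N_u=2f_u^+$, and equality holds in (3.10) for almost every $u$. The strictness statement in Lemma A.1 gives $p\ge1$, hence $p=1$. Thus $\int f_u^+=\pi$ and $\|Df_u^+\|=2\pi$. By the isoperimetric inequality for its superlevel sets, $f_u^+$ is the indicator function of a unit disc.

Let $K$ be the support of $\mathcal H^2\llcorner\Sigma$. Almost all projections $P_uK$ are unit discs. The function $e\mapsto\max_{x\in K}x\cdot e-|e|$ is therefore linear on almost every plane through the origin. By continuity it is linear on every such plane, and hence on $\mathbb R^3$. After a translation it vanishes. Then $K$ lies in the closed unit ball, and the discs are centered at the origin.

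Put $m_1:=\int|x|^2\,dW$ and $m_2:=\int(x\cdot n)^2\,dW$. Since $\mathbb E[|u\cdot n|(u\cdot x)^2]=\frac18(|x|^2+(x\cdot n)^2)$, we have
$$\pi=\mathbb E\int N_u(y)|y|^2\,dy=\frac12\int\mathbb E\big[|u\cdot n|\,|P_ux|^2\big]\,dW=\frac{3m_1-m_2}{16}.$$
Next apply (3.1) to $X=|x|^2x$, cut off just outside the unit ball. This gives $4m_1-2m_2\le16\pi$.

The two relations imply $m_1\ge8\pi$. Since $W$ has mass $8\pi$, we conclude that $m_1=m_2=8\pi$. Hence $|x|=1$ and $n=\pm x$ almost everywhere. Finally, $N_u=2$ on the unit disc means that $\theta(x)+\theta(x')=2$ for almost all $x,x'\in\mathbb S^2$, where $\theta=0$ off $\Sigma$. Thus $\theta=1$. ∎

## 4. Minimality of Spherical Shells

### 4.1. Shapes Close to a Double Sphere

Convergence to (3.7) still allows necks, handles, hairs and small components. The next result shows that they cannot be of advantage.

**Proposition 4.1.** *Suppose that a thin sequence has the limit (3.7) and satisfies $T_k\le T_{\rm sh}(8\pi,V_k)$. Then $\Omega_k$ is a spherical shell for all large $k$.*

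*Proof.* We omit the index $k$ and take $k$ large. Constants are independent of $k$, and $o(\cdot)$ refers to $k\to\infty$.

**Reference Spheres.** Put $m_\pm:=\pm n$. Let $\chi_\pm$ be a fixed smooth function of $|m_\pm-x|$, with values in $[0,1]$, which equals $1$ for $|m_\pm-x|\le\frac18$ and $0$ for $|m_\pm-x|\ge\frac14$. Choose $(c_\pm,r_\pm)$ to minimize
$$\int_\Gamma\chi_\pm\,(|x-c|-r)^2\qquad\text{over }|c|\le\tfrac1{10},\ |r-1|\le\tfrac1{10}.$$
By (3.7), these functions of $(c,r)$ converge uniformly to a function that vanishes only at $(0,1)$. Hence $(c_\pm,r_\pm)\to(0,1)$.

For each sign, which we suppress where possible, define
$$\varrho:=|x-c|,\qquad\xi:=\frac{x-c}\varrho,\qquad t:=m\cdot\xi,\qquad q:=|m-\xi|^2+(\varrho-r)^2.$$
Notice that $|m-\xi|^2=2(1-t)$. At $x=c$ we put $q=1$. The optimality conditions for $(c,r)$ read
$$\int_\Gamma\chi\,(\varrho-r)=0,\qquad\int_\Gamma\chi\,(\varrho-r)\,\xi=0. \tag{4.1}$$

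The sets $\Gamma_\pm:=\{q_\pm<\frac14\}$ are disjoint. Moreover, $\Gamma_\pm$ contains $\{|m_\pm-x|\le\frac14\}$, since $q\le\frac1{12}$ on this set when $(c,r)=(0,1)$. We measure the deviation from the reference spheres by
$$d:=\min\{\sqrt{q_+},\sqrt{q_-},\tfrac12\},\qquad\mathcal D:=\int_\Gamma d^2\,(1+|S|).$$
Then $|\nabla_\Gamma d|\le C(1+|S|)$, and (3.7) gives $\int_\Gamma d^2\to0$. There is also a constant $d_0>0$ such that $d\ge d_0$ wherever both $|n-x|\ge\frac18$ and $|n+x|\ge\frac18$.

If $\mathcal D=0$, then $\Gamma$ consists of the two reference spheres, and $n$ points to the center on one of them. In this case $\Omega$ is a shell. We assume that $\mathcal D>0$ along a subsequence and derive a contradiction.

**A Test Vector Field.** Let $\eta:=\frac1{35}$. Multiplying $1-\eta q$ by a logarithmic cutoff, we obtain a smooth nonincreasing function $G\ge0$ such that

- $G(q)=1-\eta q$ near $q=0$, and $G(q)\le1-\eta q$ on $[0,\eta]$;
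- $G=0$ on $[\eta,\infty)$, and $2q|G'(q)|\le1$ everywhere.

Consider the tangential field
$$Y:=\frac{2G(q)}{1+t}\,z,\qquad z:=\xi-tm,$$
which is compactly supported in $\Gamma_\pm$. We have $|z|^2=1-t^2$ and
$$\nabla_\Gamma\varrho=z,\qquad\nabla_\Gamma t=(D_\Gamma m)z-\frac t\varrho z,\qquad\operatorname{div}_\Gamma z=\frac{1+t^2}\varrho-t\operatorname{tr}D_\Gamma m.$$
It follows that $\operatorname{div}_\Gamma Y=\Phi-B:D_\Gamma m$, where
$$\Phi=\frac{2G}\varrho+4(1-t)\,G'\,\Big(\varrho-r+\frac t\varrho\Big)$$
and $B$ is symmetric. With $b:=\frac{1-t}{1+t}\le\frac q2$, the eigenvalues of $B$ across and along $z$ are
$$\lambda_1=(1-b)G,\qquad\lambda_2=(1+b)G+4(1-t)G'.$$

Let $q\le\eta$, and note that $-1\le4(1-t)G'\le0$. If $\lambda_2\ge0$, then $|B|^2\le2G^2(1+b^2)\le2(1-\eta q)^2(1+\eta q)$. If $\lambda_2<0$, then $|B|^2\le G^2+1$. In both cases $|B|^2\le2-\eta q$. Hence
$$|B_+|+|B_-|\le\sqrt2-\tfrac\eta3d^2\qquad\text{on }\Gamma.$$
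Expanding $\Phi$ at $q=0$ and using $4\eta/r\le\frac17$, we also find $\Phi\ge\frac2\varrho-\frac17d^2-Cd^3$ on $\Gamma_\pm$. Since $\int_\Gamma\operatorname{div}_\Gamma Y_\pm=0$, we arrive at
$$\sqrt2\,T\ge\sum_\pm\int_{\Gamma_\pm}\frac2{\varrho_\pm}-\frac17\int_\Gamma d^2+\frac1{105}\int_\Gamma d^2|S|-C\int_\Gamma d^3. \tag{4.2}$$

The sum in (4.2) tends to $16\pi$, while $\sqrt2\,T\le16\pi$ by (2.2). Consequently $\mathcal D\to0$.

The Michael–Simon inequality [15] states that $\|f\|_{L^2(\Gamma)}\le C\int_\Gamma(|\nabla_\Gamma f|+|fH|)$ with a universal constant. Applying it to $f=d^3$ and then using Hölder's inequality, we obtain
$$\int_\Gamma d^6\le C\mathcal D^2,\qquad\int_\Gamma d^3\le C\mathcal D^{5/4}=o(\mathcal D). \tag{4.3}$$
Since $d\ge d_0$ wherever $\nabla_\Gamma\chi\ne0$, we also have
$$|\{d\ge d_0\}|\le C\mathcal D^2,\qquad\int_\Gamma|\nabla_\Gamma\chi|\le C\mathcal D. \tag{4.4}$$

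**Two Radial Graphs.** On $\Gamma_\pm$ we have $t>\frac78$. Thus $\xi:\Gamma_\pm\to\mathbb S^2$ is a local diffeomorphism with Jacobian $t/\varrho^2$, and its differential and inverse differential are uniformly bounded. Summing over preimages in $\Gamma_\pm$, we define smooth functions on $\mathbb S^2$ by
$$N:=\sum\chi,\qquad h:=\sum\chi\,(\varrho-r).$$
The mean $\bar N$ of $N$ tends to $1$. The Sobolev–Poincaré inequality and (4.4) give
$$\|N-\bar N\|_{L^2}\le C\|\nabla N\|_{L^1}\le C\mathcal D.$$
Define the exceptional set
$$E:=\xi\big(\{\tfrac18\le|m-x|\le\tfrac14\}\big)\cup\{|N-1|\ge\tfrac12\}.$$
By (4.4) and Chebyshev's inequality, $|E|\le C\mathcal D^2$. Hence $\int_EN\le\bar N|E|+|E|^{1/2}\|N-\bar N\|_{L^2}\le C\mathcal D^2$, and therefore
$$\int_E|h|\le C\mathcal D^2,\qquad\int_E|\nabla h|\le C\int_\Gamma|\nabla_\Gamma\chi|+C\int_EN\le C\mathcal D. \tag{4.5}$$

Outside $E$, the function $N$ is an integer, so $N=1$. Thus
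$$\Gamma^*:=\{|m-x|<\tfrac18,\ \xi\notin E\}$$
is the radial graph $\varrho=r+h(\xi)$ over $\mathbb S^2\setminus E$, on which $|\nabla h|=\varrho\sqrt{1-t^2}/t$. By (4.4) and the bound on $\int_EN$, the remainder $\Gamma\setminus(\Gamma_+^*\cup\Gamma_-^*)$ has area $O(\mathcal D^2)$.

**The Spectral Gap.** Put
$$\alpha:=\int_{\Gamma^*}2(1-t),\qquad\beta:=\int_{\Gamma^*}(\varrho-r)^2,\qquad h^*:=h\,1_{\mathbb S^2\setminus E}.$$
Then $|h^*|\le\frac12$. From (4.3) and $r\to1$ we get
$$\|h^*\|_{L^2}^2=\beta+o(\mathcal D),\qquad\int_{\mathbb S^2\setminus E}|\nabla h|^2=\alpha+o(\mathcal D).$$
Let $\Pi$ be the projection onto spherical harmonics of degree at most one. Since $t/\varrho^2=r^{-2}+O(d)$, the conditions (4.1) imply $\|\Pi h^*\|_{L^\infty}=O(\mathcal D)$.

Solve $-\Delta\zeta=h^*-\Pi h^*$ on $\mathbb S^2$. The next eigenvalue of $-\Delta$ is $6$, so $\|\nabla\zeta\|_{L^2}\le\|h^*\|_{L^2}/\sqrt6$. Elliptic regularity gives $\|\nabla\zeta\|_{L^\infty}\le C\|h^*\|_{L^4}\to0$. Using (4.5) and the boundedness of $\Delta\zeta$, we obtain
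$$\|h^*\|_{L^2}^2=\int_{\mathbb S^2}\nabla h\cdot\nabla\zeta+O(\mathcal D^2)\le\frac1{\sqrt6}\,\|\nabla h\|_{L^2(\mathbb S^2\setminus E)}\|h^*\|_{L^2}+o(\mathcal D).$$
By Young's inequality, $\beta\le\alpha/6+o(\mathcal D)$. Equivalently,
$$\tfrac12\alpha-\beta\ge\tfrac27(\alpha+\beta)-o(\mathcal D). \tag{4.6}$$

Now integrate the identity
$$\frac2\varrho=\frac1r+\frac{rt}{\varrho^2}+\frac{r(1-t)}{\varrho^2}-\frac{(\varrho-r)^2}{r\varrho^2}$$
over $\Gamma^*$. The result is $|\Gamma^*|/r+4\pi r+\frac12\alpha-\beta+o(\mathcal D)$. Since $\alpha+\beta=\int_{\Gamma^*}d^2$, estimates (4.2) and (4.6) yield
$$\sqrt2\,T\ge\sum_\pm\Big(\frac{|\Gamma_\pm^*|}{r_\pm}+4\pi r_\pm\Big)+\frac{\mathcal D}{105}-o(\mathcal D). \tag{4.7}$$

**The Constraints.** Since $\int h^*=O(\mathcal D)$, we have
$$|\Gamma^*|=\int_{\mathbb S^2\setminus E}\frac{\varrho^2}t=4\pi r^2+O(\mathcal D),\qquad\int_{\Gamma^*}\varrho t=\int_{\mathbb S^2\setminus E}\varrho^3=4\pi r^3+O(\mathcal D).$$
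Formula (3.4) with $f=\chi$ and $X=\frac12e_i\times x$, together with (4.4), shows that $\int_{\Gamma^*}n=O(\mathcal D)$. We use $3V=\int_\Gamma x\cdot n$ and $x\cdot n=\pm\varrho t+c_\pm\cdot n$ on $\Gamma_\pm^*$ to conclude that
$$A=4\pi(r_+^2+r_-^2)+O(\mathcal D),\qquad V=\tfrac{4\pi}3(r_+^3-r_-^3)+O(\mathcal D).$$

The map $(R_+,R_-)\mapsto(A,V)$ in (1.4) is a local diffeomorphism at $(1,1)$, and $R_\pm\to1$. Hence $R_\pm=r_\pm+O(\mathcal D)$. As $r_\pm\to1$, the sum in (4.7) equals
$$8\pi(r_++r_-)+A-4\pi(r_+^2+r_-^2)+o(\mathcal D)=8\pi(R_++R_-)+o(\mathcal D).$$
Thus $\sqrt2\,T\ge\sqrt2\,T_{\rm sh}+\mathcal D/105-o(\mathcal D)$, which contradicts $T\le T_{\rm sh}$. ∎

### 4.2. The Sharp Lower Bound

**Theorem 4.2.** *There exists $v_0\in(0,1)$ such that every shape with reduced volume $v\le v_0$ satisfies $T\ge T_{\rm sh}(A,V)$. Equality holds if and only if the shape is a spherical shell.*

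*Proof.* Shells give equality. If the theorem fails, there are shapes $\Omega_k$, none of them a shell, with $v_k\to0$ and $T_k\le T_{\rm sh}(A_k,V_k)$. Rescale them to area $8\pi$. Then $T_k\le8\sqrt2\,\pi$ by (2.2).

Lemma 2.1 moves the shapes into a fixed ball without changing $A$, $V$ or $T$. This cannot create a shell, since shells are connected. A subsequence is then thin and realizes equality in Theorem 3.4. After a translation, Proposition 4.1 gives a contradiction. ∎

**Corollary 4.3.**

1. *There is a universal constant $C$ such that all shapes satisfy $T^2\ge16\pi A\,(1-Cv^2)$. Neither the constant $16\pi$ nor the exponent of $v$ can be increased.*
2. *Fix $A$ and $V$ with $0<v\le v_0$, and an integer $g\ge0$. Among shapes with area $A$, volume $V$ and connected boundary of genus $g$, the infimum of $T$ equals $T_{\rm sh}(A,V)$ and is not attained.*

*Proof.* The first statement follows from Theorem 4.2 and (2.2), with $C=v_0^{-2}$.

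For the second, it remains to construct a minimizing sequence. Let $\lambda_0$ be the ratio corresponding to $v$ in (2.1). For $\lambda$ near $\lambda_0$, take a shell with radii $1$ and $\lambda$ whose two spheres are at distance $\varepsilon$. After magnification by $1/\varepsilon$ at the narrowest point, it converges smoothly on compact sets to a slab.

Drill $g+1$ smooth holes through the slab. Transfer them to the magnified shell by local diffeomorphisms which tend smoothly to the identity and depend continuously on $\lambda$. The new boundary is connected and has genus $g$. At the original scale, $T$, $A$ and $V$ change by $O(\varepsilon)$, $O(\varepsilon^2)$ and $O(\varepsilon^3)$, uniformly in $\lambda$.

The intermediate value theorem provides $\lambda_\varepsilon\to\lambda_0$ for which the reduced volume is exactly $v$. A dilation then restores $A$ and $V$. ∎

**Remark 4.4.** The restriction on $v$ is necessary. The unit neighborhood of a flat disc of radius $4$ has $A=36\pi+8\pi^2$ and $V=\frac{100}3\pi+4\pi^2$, so $v<0.577$. By the Cauchy–Schwarz inequality,
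$$T=2\pi\int_0^\pi\big((4+\sin\varphi)^2+\sin^2\varphi\big)^{1/2}d\varphi\le2\pi\sqrt{17\pi^2+16\pi}.$$
This gives $T^2<1.79\cdot8\pi A$. By (2.1), the shell with the same $A$ and $V$ has $\lambda>\frac12$, and hence $T_{\rm sh}^2>1.8\cdot8\pi A$. These strict inequalities survive smoothing of the $C^{1,1}$ boundary. Therefore every admissible threshold satisfies $v_0<0.58$.

## 5. Conclusions and Outlook

We have determined the minimum of the total variation of the normal, and all minimizers, when the area is prescribed and the reduced volume is sufficiently small. In this regime the prior selects hollow balls, and the optimal constant in (1.2) tends to twice its value for the sphere.

Our argument gives no numerical lower bound for $v_0$. It remains open to find the largest admissible threshold and to describe the optimal shapes above it.

## Appendix A. A Planar Inequality

Recall the definitions of $Z_e(f)$, $\rho_e(f)$ and $I(f)$ from the proof of Theorem 3.4.

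**Lemma A.1.** *Let $f\in BV(\mathbb R^2;\mathbb N_0)$ have compact support. Then $\rho_e(f)\le\frac14\|Df\|$ for every $e$. If $\int f=\pi q>0$, then $I(f)\subset(0,\infty)$ and*
$$\|Df\|\ge\pi\Big(\frac q\rho+\rho\Big)\qquad\text{for all }\rho\in I(f). \tag{A.1}$$
*The inequality is strict if $q<\rho^2$.*

*Proof.* Choose orthonormal coordinates $(y,z)$ with $z=x\cdot e$, and write $Z=Z_e(f)$ and $\rho=\rho_e(f)$. For almost every $z\in Z$, the function $f(\cdot,z)$ has variation at least $2$. This proves the first claim.

Suppose that $q>0$, so that $\rho>0$. The Lipschitz function $\zeta(z):=-1+|Z\cap(-\infty,z)|/\rho$ takes values in $[-1,1]$. For $\kappa\in[0,1]$, the Cauchy–Schwarz inequality and integration by parts give
$$
\begin{aligned}
\|Df\|&\ge-\kappa\int\zeta\,dD_zf+\int\sqrt{1-\kappa^2\zeta^2}\,d|D_yf|\\
&\ge\frac{\kappa\pi q}\rho+2\rho\int_{-1}^1\sqrt{1-\kappa^2s^2}\,ds.
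\end{aligned}
\tag{A.2}
$$
In particular, $\inf_e\rho_e(f)>0$. The last expression is continuous and convex in $\rho$, so the bound extends to all $\rho\in I(f)$.

The choice $\kappa=1$ gives (A.1). The left derivative of the last expression with respect to $\kappa$ at $\kappa=1$ is $\pi(q/\rho-\rho)$. If $q<\rho^2$, a slightly smaller $\kappa$ therefore gives a strictly larger bound. ∎
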